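# SHARP STEPSIZE CONDITIONS FOR A THREE-OPERATOR DUAL SPLITTING WITHOUT COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi proposed dual algorithms of Passty type for finding a zero of the sum of three maximal monotone operators without any cocoercivity assumption, and left their convergence open. We determine when they converge. Suppose that the inclusion has a solution and that the stepsizes $\alpha_k$ decrease to zero. If the sum is maximal monotone and $\sum\alpha_k^2=\infty$, the primal iterates converge in weighted quadratic mean to the solution of least norm. If the dual operator is maximal monotone and $(\alpha_k)\in\ell^2\setminus\ell^1$, weighted means of the dual iterates converge weakly to a dual solution. Both stepsize conditions are necessary, so no sequence guarantees both conclusions. For the damped algorithms, which include Passty's method on the dual, take $\alpha_k=\alpha_0(k+1)^{-p}$. Under an interiority condition, norm convergence of the unaveraged primal iterates is guaranteed exactly when $p<1/4$. For subdifferentials, with solvability of the inclusion as the only hypothesis, the primal and dual regimes meet at $p=1/2$: the primal iterates converge in norm, the dual iterates converge weakly, and the residual is $O(k^{-1/2})$.

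**Key Words and Phrases:** Maximal monotone operators, splitting algorithms, Attouch–Théra duality, partial regularization, Passty's method, ergodic convergence, least-norm solution.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 49M29, 65K10, 90C25.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space. For a maximal monotone operator $T$ and $\lambda>0$, we write $J^T_\lambda=(I+\lambda T)^{-1}$ for the resolvent and $T_\lambda=(\lambda I+T^{-1})^{-1}$ for the Yosida approximate. The indicator function of a closed convex set $S$ is $\iota_S$, and the projection onto $S$ is $\Pi_S$. For the rest of the terminology we follow [4].

Given three maximal monotone operators on $H$, consider the problem
$$\text{find } x\in H \text{ such that } 0\in Mx,\qquad M:=A+B+C. \tag{1.1}$$
Put $Lx=(x,x)$, so that $L^*(\xi,\eta)=\xi+\eta$, and let $D=B\times C$. The dual problem in the sense of Attouch and Théra [2] is
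$$\text{find } \zeta=(\xi,\eta)\in H\times H\text{ such that } 0\in N\zeta,\qquad N:=\widetilde A+D^{-1}, \tag{1.2}$$
where $\widetilde A\zeta=-LA^{-1}(-L^*\zeta)$. The solution sets $Z$ of (1.1) and $Z^*$ of (1.2) are both empty or both nonempty. When $Z$ is nonempty, closed and convex, $x^*$ denotes its element of least norm.

Moudafi [11] treated the case in which $A^{-1}$ is cocoercive. He used a forward-backward iteration on (1.2), a relative of Tseng's method [16], with a primal sequence converging in norm and a dual sequence converging weakly. To dispense with cocoercivity, his last section proposes to replace either $A^{-1}$, or $B^{-1}$ and $C^{-1}$, by Yosida approximates. It suggests that the convergence may then be ergodic, but contains no convergence result.

Both proposals lead to the following family, where $\theta\in\,]0,1]$:
$$\begin{cases} v_k=(A^{-1})_{\alpha_k}(-\xi_k-\eta_k);\\ \xi_{k+1}=J^{B^{-1}}_{\theta\alpha_k}(\xi_k+\theta\alpha_kv_k);\\ \eta_{k+1}=J^{C^{-1}}_{\theta\alpha_k}(\eta_k+\theta\alpha_kv_k).\end{cases} \tag{1.3}$$
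The value $\theta=1$ gives algorithm (4.2) of [11]. Next, one checks that
$$J^{\widetilde A}_{\alpha/2}\zeta=\zeta+\tfrac\alpha2L(A^{-1})_\alpha(-L^*\zeta).$$
Thus $\widetilde A$ is maximal monotone, and $\theta=1/2$ gives Passty's double backward method [13] for (1.2), which corresponds to regularizing $B^{-1}$ and $C^{-1}$. We call the algorithm *damped* when $\theta<1$.

Each step needs one resolvent of each of $A,B,C$. It produces three primal points: $v_k$ and
$$y_k=J^B_{1/(\theta\alpha_k)}\Big(v_k+\frac{\xi_k}{\theta\alpha_k}\Big),\qquad z_k=J^C_{1/(\theta\alpha_k)}\Big(v_k+\frac{\eta_k}{\theta\alpha_k}\Big).$$
With $\zeta_k=(\xi_k,\eta_k)$, $u_k=(y_k,z_k)$ and $\sigma_k=Lv_k-u_k$, iteration (1.3) reads
$$a_k:=-L^*\zeta_k-\alpha_kv_k\in Av_k,\qquad \zeta_{k+1}\in Du_k,\qquad \zeta_{k+1}-\zeta_k=\theta\alpha_k\sigma_k. \tag{1.4}$$

**Standing assumption.** The sequence $(\alpha_k)$ is positive, nonincreasing and tends to $0$.

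Some results concern the stepsizes
$$\alpha_k=\alpha_0(k+1)^{-p},\qquad p>0, \tag{1.5}$$
and one uses the interiority condition
$$\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\cap\operatorname{int}\operatorname{dom}C\neq\emptyset. \tag{1.6}$$

We prove the ergodic convergence suggested in [11], and show that square summability separates two regimes. The dual means require $\sum\alpha_k^2<\infty$, whereas the primal iterates require $\sum\alpha_k^2=\infty$. For $\theta<1$, stepsizes (1.5) and $Z\ne\emptyset$, the table gives the exact range of $p$ in which each conclusion holds for all data satisfying the hypotheses.

| Hypothesis | Conclusion | Exact range | Theorem |
|---|---|---|---|
| $M$ maximal monotone | primal convergence in quadratic mean | $p\le 1/2$ | 2.2 |
| $N$ maximal monotone | weak convergence of the dual means | $1/2<p\le1$ | 2.3 |
| (1.6) | primal convergence in norm | $p<1/4$ | 2.5 |
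| subdifferentials | primal convergence in norm | $p\le 1/2$ | 3.1 |
| subdifferentials | weak convergence of the dual iterates | $1/2\le p\le1$ | 3.1 |

The last two rows overlap at $p=1/2$. With that choice, both conclusions of [11, Theorem 3.1] hold without strong convexity.

The family (1.3) also contains Passty's method for any two maximal monotone operators $P,Q$. Take $\operatorname{gph}A=\{(-w,-2\omega):w\in P\omega\}$, $B=C=Q^{-1}$ and $\xi_0=\eta_0$. Then $\xi_k=\eta_k$, $y_k=z_k$, and
$$\omega_k=J^P_{\alpha_k/2}\xi_k,\qquad v_k=\frac2{\alpha_k}(\omega_k-\xi_k),\qquad \xi_{k+1}=J^Q_{\theta\alpha_k}\big((1-2\theta)\xi_k+2\theta\omega_k\big). \tag{1.7}$$
At $\theta=1/2$ this is $\xi_{k+1}=J^Q_{\alpha_k/2}J^P_{\alpha_k/2}\xi_k$.

Let us place these results among earlier ones. Passty [13] proved weak ergodic convergence of his method for steps in $\ell^2\setminus\ell^1$; see [1] for extensions with penalization. The sufficiency part of Theorem 2.3 is his theorem when $\theta=1/2$, and we adapt his argument. Partial regularization with a fixed parameter, and the limit of its solutions, are studied in [10, 12], following [6]. For flows with a Tikhonov term, nonintegrability of the parameter is known to govern the selection of the least-norm zero [7]. A dual forward-backward method with vanishing regularization is analysed in [9] for inverse problems under a qualification condition of source type.

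There are other splittings for (1.1), with cocoercivity [8] and without it [15], and Tikhonov terms can force strong convergence of splitting methods [5]. Our subject is the behaviour of (1.3), and hence of Passty's method, including the range where the steps are not square summable. To our knowledge, the exact primal thresholds and the simultaneous convergence at $p=1/2$ are new.

We shall use three facts.

**Fact 1.** If $w'-w=b-c$, then
$$\|w'\|^2-\|w\|^2=2\langle b,w\rangle-2\langle c,w'\rangle+\|b\|^2-\|c\|^2.$$

**Fact 2** ([4, 14]). A maximal monotone operator is locally bounded on the interior of its domain. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. If $G$ is monotone and continuous on a nonempty closed convex set $S$, then $G+\partial\iota_S$ is maximal monotone.

**Fact 3** (Opial's lemma and its ergodic form, [4, 13]). Let $S\neq\emptyset$, and suppose that $\|\zeta_k-\zeta\|$ converges for every $\zeta\in S$. If all weak cluster points of $(\zeta_k)$ lie in $S$, then $(\zeta_k)$ converges weakly to a point of $S$. Likewise, if all weak cluster points of the means of $(\zeta_k)$, taken with positive nonsummable weights, lie in $S$, then these means converge weakly to a point of $S$.

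Below, $K$ denotes a constant independent of the iteration index, whose value may change from line to line.

## 2. Main convergence results

We start from an estimate that compares the iterates with arbitrary points of the graphs. Put
$$x_k=\tfrac12(y_k+z_k),\qquad \gamma_k=\prod_{j<k}(1+\alpha_j-\alpha_{j+1})^{-1}.$$
The sequence $(\gamma_k)$ decreases from $1$ to a limit that is at least $e^{-\alpha_0}$.

**Proposition 2.1.** *Let $a\in Ax$ and $\zeta\in Du$. Set $r=a+L^*\zeta$, $s=u-Lx$, $\Gamma_k=\|\zeta_k-\zeta\|^2$ and*
$$\Theta_k=2\theta(1-\theta)\|v_k-x\|^2+\theta^2\|u_k-Lx\|^2.$$
*Then*
$$\Gamma_{k+1}\le\Gamma_k-\alpha_k^2\Theta_k-2\theta\alpha_k\langle v_k-x,r+\alpha_kx\rangle-2\theta\alpha_k\langle s,\zeta_{k+1}-\zeta\rangle. \tag{2.1}$$
*Moreover, $E_k:=\gamma_k\|\zeta_k-\zeta+\frac12L(r+\alpha_kx)\|^2+\frac12\alpha_k\|x\|^2$ satisfies*
$$E_{k+1}\le E_k-\gamma_k\Big[\alpha_k^2\Theta_k+2\theta\alpha_k\langle x_k-x,r+\alpha_kx\rangle+2\theta\alpha_k\langle s,\zeta_{k+1}-\zeta\rangle\Big]. \tag{2.2}$$

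*Proof.* Write $c_k=r+\alpha_kx$. By (1.4) and the monotonicity of $A$ and $D$,
$$\langle L(v_k-x),\zeta_k-\zeta\rangle\le-\alpha_k\|v_k-x\|^2-\langle v_k-x,c_k\rangle,$$
$$\langle u_k-Lx,\zeta_{k+1}-\zeta\rangle\ge\langle s,\zeta_{k+1}-\zeta\rangle.$$
Fact 1 with $b=\theta\alpha_kL(v_k-x)$ and $c=\theta\alpha_k(u_k-Lx)$ now gives (2.1).

Let $w=\zeta_{k+1}-\zeta+\frac12Lc_k$. Since $L^*(\zeta_{k+1}-\zeta_k)=2\theta\alpha_k(v_k-x_k)$,
$$\|w\|^2-\|\zeta_k-\zeta+\tfrac12Lc_k\|^2=\Gamma_{k+1}-\Gamma_k+2\theta\alpha_k\langle v_k-x_k,c_k\rangle.$$
With $\delta=\alpha_k-\alpha_{k+1}\ge0$, the Cauchy–Schwarz inequality gives
$$\|w-\tfrac\delta2Lx\|^2\le(1+\delta)\big(\|w\|^2+\tfrac\delta2\|x\|^2\big).$$
Hence $E_{k+1}\le\gamma_k\|w\|^2+\frac12\alpha_k\|x\|^2$, and (2.2) follows from (2.1). ∎

Every $(x,r)\in\operatorname{gph}M$ arises in Proposition 2.1 with $s=0$, and every $(\zeta,s)\in\operatorname{gph}N$ arises with $r=0$. We also note that
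$$\Theta_k\ge2\theta^2\|x_k-x\|^2,\qquad\text{so that}\qquad\Theta_k+2\theta\langle x_k-x,x\rangle\ge-\tfrac12\|x\|^2. \tag{2.3}$$

**Theorem 2.2.** *Let $\theta\in\,]0,1]$.*

*(i) Suppose that $M$ is maximal monotone and $\sum\alpha_k^2=\infty$. If $Z\neq\emptyset$, then*
$$\frac{\sum_{k\le n}\alpha_k^2\big(\|y_k-x^*\|^2+\|z_k-x^*\|^2+(1-\theta)\|v_k-x^*\|^2\big)}{\sum_{k\le n}\alpha_k^2}\longrightarrow0. \tag{2.4}$$
*If $Z=\emptyset$, the means of $\|y_k\|+\|z_k\|$ with the same weights tend to $+\infty$.*

*(ii) If $\sum\alpha_k^2<\infty$, there are subdifferentials satisfying (1.6), with $Z=\{0\}$, and a starting point for which $\|v_k\|$, $\|y_k\|$ and $\|z_k\|$ tend to $+\infty$.*

*Proof.* Part (ii) is Example 4.1. For (i), let $\Omega_n=\sum_{k\le n}\gamma_k\alpha_k^2$. Denote by $\bar x_n$ and $\bar\Theta_n$ the means of $x_k$ and $\Theta_k$ over $k\le n$ with weights $\gamma_k\alpha_k^2$.

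Fix $(x,r)\in\operatorname{gph}M$. By (2.2) and (2.3),
$$2\theta\gamma_k\alpha_k\langle x_k-x,r\rangle\le E_k-E_{k+1}+\tfrac12\gamma_k\alpha_k^2\|x\|^2.$$
Multiply by $\alpha_k$, use $\alpha_kE_{k+1}\ge\alpha_{k+1}E_{k+1}$, and sum:
$$2\theta\langle\bar x_n-x,r\rangle\le\frac1{\Omega_n}\Big(\alpha_0E_0+\tfrac12\|x\|^2\sum_{k\le n}\gamma_k\alpha_k^3\Big)\longrightarrow0.$$
By maximality, every weak cluster point of $(\bar x_n)$ lies in $Z$. If $Z=\emptyset$, this forces $\|\bar x_n\|\to\infty$. That proves the last assertion, since $e^{-\alpha_0}\le\gamma_k\le1$.

If $Z\ne\emptyset$, take $(x,r)=(x^*,0)$ and sum (2.2):
$$\bar\Theta_n+2\theta\langle\bar x_n-x^*,x^*\rangle\le E_0/\Omega_n.$$
As $\bar\Theta_n\ge2\theta^2\|\bar x_n-x^*\|^2$, the sequence $(\bar x_n)$ is bounded. Its weak cluster points lie in $Z$ and $x^*=\Pi_Z0$, so $\liminf\langle\bar x_n-x^*,x^*\rangle\ge0$. Thus $\bar\Theta_n\to0$, which gives (2.4). ∎

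**Theorem 2.3.** *Let $\theta\in\,]0,1]$ and $\bar\zeta_n=\sum_{k\le n}\alpha_k\zeta_{k+1}/\sum_{k\le n}\alpha_k$.*

*(i) If $N$ is maximal monotone, $Z^*\neq\emptyset$ and $(\alpha_k)\in\ell^2\setminus\ell^1$, then $(\bar\zeta_n)$ converges weakly to a point of $Z^*$.*

*(ii) If $(\alpha_k)\notin\ell^2\setminus\ell^1$, this conclusion fails for some starting point and some problem in dimension at most two for which $M$ and $N$ are maximal monotone and $Z^*\ne\emptyset$.*

*Proof.* (i) For $(\zeta,s)\in\operatorname{gph}N$, relations (2.2) and (2.3) give
$$E_{k+1}\le E_k+\tfrac12\alpha_k^2\|x\|^2-2\theta\gamma_k\alpha_k\langle s,\zeta_{k+1}-\zeta\rangle.$$
Taking $s=0$ shows that $(E_k)$, and hence $\|\zeta_k-\zeta\|$, converges for every $\zeta\in Z^*$. In particular $(\zeta_k)$ is bounded. For general $s$, the sums $\sum_{k\le n}\gamma_k\alpha_k\langle s,\zeta_{k+1}-\zeta\rangle$ are bounded above. Since $(\gamma_k)$ has a positive limit and $\sum\alpha_k=\infty$, we obtain $\limsup\langle s,\bar\zeta_n-\zeta\rangle\le0$. The weak cluster points of $(\bar\zeta_n)$ therefore lie in $Z^*$, and Fact 3 applies.

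(ii) If $\sum\alpha_k<\infty$, take $H=\mathbb R$, $A=B=C=I$ and $\xi_0=-\eta_0=1$. Then $Z^*=\{0\}$, while $\xi_k=\prod_{j<k}(1+\theta\alpha_j)^{-1}$ stays bounded away from $0$. The case $\sum\alpha_k^2=\infty$ is Example 4.4. ∎

To remove the averaging from (2.4), we compare consecutive iterations.

**Proposition 2.4.** *Let $\theta<1$ and assume (1.5). There are $c_1,c_2>0$ such that, for $k\ge1$,*
$$\|\sigma_k\|^2+c_1\|\sigma_k-\sigma_{k-1}\|^2\le\|\sigma_{k-1}\|^2+c_2k^{-2}\|v_k\|^2. \tag{2.5}$$

*Proof.* Put $\Delta v=v_k-v_{k-1}$, $\Delta u=u_k-u_{k-1}$ and $\tau=1-\alpha_k/\alpha_{k-1}\le p/k$. By (1.4),
$$a_k-a_{k-1}=-\alpha_{k-1}(\theta L^*\sigma_{k-1}+\Delta v-\tau v_k).$$
The monotonicity of $A$ and $D$ therefore yields
$$\theta\langle L\Delta v,\sigma_{k-1}\rangle\le-\|\Delta v\|^2+\tau\langle\Delta v,v_k\rangle,\qquad\langle\Delta u,\sigma_k\rangle\ge0.$$
Since $\sigma_k-\sigma_{k-1}=L\Delta v-\Delta u$, Fact 1 and Young's inequality give
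$$\begin{aligned}\|\sigma_k\|^2-\|\sigma_{k-1}\|^2&\le-\frac{2(1-\theta)}\theta\|\Delta v\|^2-\|\Delta u\|^2+\frac{2\tau}\theta\|\Delta v\|\|v_k\|\\&\le-\frac{1-\theta}\theta\|\Delta v\|^2-\|\Delta u\|^2+\frac{\tau^2\|v_k\|^2}{\theta(1-\theta)}.\end{aligned}$$
It remains to use $\|\sigma_k-\sigma_{k-1}\|^2\le4\|\Delta v\|^2+2\|\Delta u\|^2$. ∎

**Theorem 2.5.** *(i) Let $\theta<1$ and assume (1.5) with $p<1/4$. If (1.6) holds and $Z\neq\emptyset$, then $(v_k)$, $(y_k)$ and $(z_k)$ converge in norm to $x^*$.*

*(ii) Suppose either that $\theta<1$ and (1.5) holds with $p\ge1/4$, or that $\theta=1$ and $(\alpha_k)$ is any sequence satisfying the standing assumption. Then there are a problem satisfying (1.6), with $Z\ne\emptyset$, and a starting point for which none of the three sequences converges in norm.*

*Proof.* Part (ii) follows from Examples 4.2 and 4.5. We prove (i), noting that $M$ is maximal monotone by Fact 2.

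*Step 1: the dual sequence is bounded.* Let $m_k=\|v_k\|+\|u_k\|$. Choose $\zeta^*\in D(Lx^*)$ with $-L^*\zeta^*\in Ax^*$. Because $\theta<1$, estimate (2.1) provides $c_3>0$ such that
$$\|\zeta_{k+1}-\zeta^*\|^2\le\|\zeta_k-\zeta^*\|^2+\alpha_k^2(K-2c_3m_k^2). \tag{2.6}$$

Let $\hat x$ belong to the set in (1.6), and fix $a\in A\hat x$. For some $\rho>0$, the values of $D$ on the closed ball of radius $\rho$ about $L\hat x$ are nonempty and uniformly bounded. Choose $s$ with $\|s\|\le\rho$ and $\langle s,\zeta_{k+1}\rangle=\rho\|\zeta_{k+1}\|$. Apply (2.1) with $x=\hat x$, $u=L\hat x+s$ and any $\zeta\in Du$. Both $\zeta$ and $r$ are bounded independently of $k$, and $\|\zeta_{k+1}-\zeta_k\|\le K\alpha_km_k$. Hence
$$\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2+K\alpha_k(1+m_k)-2\theta\rho\alpha_k\|\zeta_{k+1}\|.$$
Multiply this by $\alpha_k$ and add (2.6). The quantity $W_k=\|\zeta_k-\zeta^*\|^2+\alpha_k\|\zeta_k\|^2$ then satisfies
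$$W_{k+1}\le W_k+\alpha_k^2\big(K-c_3m_k^2-2\theta\rho\|\zeta_{k+1}\|\big).$$
For each $k$, either $W_{k+1}\le W_k$ or $\|\zeta_{k+1}\|\le K/(2\theta\rho)$. So $(W_k)$ and $(\zeta_k)$ are bounded. Summing from $n$ to $2n$ also gives $\sum_{k=n}^{2n}m_k^2\le K(n+\alpha_n^{-2})\le Kn$, and consequently
$$\sum_{j>k}j^{-2}\|v_j\|^2\le K/k. \tag{2.7}$$

*Step 2: $\|\zeta_{k+1}-\zeta_k\|=O(k^{-1/2})$.* This is the order known for a fixed averaged map [3], but here the map varies with $k$. Set
$$t_k=\|\sigma_k\|^2+c_2\sum_{j>k}j^{-2}\|v_j\|^2.$$
By (2.5), $(t_k)$ is nonincreasing and $c_1\sum_{k>n}\|\sigma_k-\sigma_{k-1}\|^2\le t_n$.

Let $1\le l\le n$. The interval $]n,2n]$ contains at least $n/(2l)$ disjoint blocks of $l$ consecutive integers. On one of them, the sum of the $\|\sigma_k-\sigma_{k-1}\|^2$ is at most $2lt_n/(c_1n)$. Any two vectors $\sigma_k$ in this block are therefore within $l\sqrt{2t_n/(c_1n)}$ of each other. Their mean with weights $\alpha_k$ has norm at most $K/(l\alpha_n)$, because $\theta\alpha_k\sigma_k=\zeta_{k+1}-\zeta_k$ and $(\zeta_k)$ is bounded. Together with (2.7), this gives
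$$t_{2n}\le K\Big(\frac{l^2}{n}t_n+\frac1{l^2\alpha_n^2}+\frac1n\Big),$$
with $K$ independent of $l$ and $n$.

Take $l=\lfloor\varepsilon\sqrt n\rfloor$, where $0<\varepsilon\le1$ and $K\varepsilon^2\le1/4$. For large $n$ we obtain $t_{2n}\le\frac14t_n+K/(n\alpha_n^2)$, and hence
$$2n\alpha_{2n}^2t_{2n}\le\tfrac12\,n\alpha_n^2t_n+K.$$
Thus $n\alpha_n^2t_n$ is bounded along the powers of two. It is then bounded for all $n$, since $\alpha_n^2t_n$ is nonincreasing. This proves the claim.

*Step 3: conclusion.* As $p<1/4$, Step 2 gives $\|\zeta_{k+1}-\zeta_k\|=o(\alpha_k^2)$. For each fixed $(x,r)\in\operatorname{gph}M$ we then have $\Gamma_{k+1}-\Gamma_k=o(\alpha_k^2)$, and (2.1) becomes
$$\Theta_k+2\theta\langle v_k-x,\alpha_k^{-1}r+x\rangle\le o(1). \tag{2.8}$$
The choice $(x,r)=(x^*,0)$ shows that $(v_k)$ is bounded. For general $(x,r)$, multiplying (2.8) by $\alpha_k$ gives $\limsup\langle v_k-x,r\rangle\le0$. The weak cluster points of $(v_k)$ thus lie in $Z$, so $\liminf\langle v_k-x^*,x^*\rangle\ge0$. Using (2.8) once more at $(x^*,0)$ yields $\Theta_k\to0$. ∎

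## 3. Convex minimization

Now let $A=\partial f$, $B=\partial g$ and $C=\partial h$, where $f,g,h$ are proper, closed and convex. The associated problem is
$$\min_x\,(f+g+h)(x). \tag{3.1}$$
We assume only that the inclusion (1.1) has a solution. Neither $M$ nor $N$ needs to be maximal.

**Theorem 3.1.** *Let $\theta<1$, assume (1.5), and suppose that $Z\ne\emptyset$. Then $Z$ is the solution set of (3.1), and the following hold.*

*(i) If $p\le1/2$, then $(v_k)$, $(y_k)$ and $(z_k)$ converge in norm to $x^*$.*

*(ii) If $1/2\le p\le1$, then $(\xi_k,\eta_k)$ converges weakly to a point of $Z^*$.*

*(iii) If $p=1/2$, the subgradients $a_k\in\partial f(v_k)$, $\xi_{k+1}\in\partial g(y_k)$ and $\eta_{k+1}\in\partial h(z_k)$ satisfy*
$$\|v_k-y_k\|+\|v_k-z_k\|+\|a_k+\xi_{k+1}+\eta_{k+1}\|=O(k^{-1/2}).$$

*For each $p$ outside the range in (i) or in (ii), the corresponding conclusion fails for some data.*

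*Proof.* *Normalization.* Fix any $\zeta^*=(\xi^*,\eta^*)\in Z^*$. The functions
$$f+\langle\xi^*+\eta^*,\cdot\rangle,\qquad g-\langle\xi^*,\cdot\rangle,\qquad h-\langle\eta^*,\cdot\rangle$$
have a common minimizer. Replace $f,g,h$ by these functions minus their minimum values, and replace $\zeta_k$ by $\zeta_k-\zeta^*$. This preserves (1.4), the primal sequences and the residual in (iii). We may therefore assume that $\zeta^*=0$ and that $f,g,h$ are nonnegative with a common zero. The solutions of (3.1) are then exactly the common zeros, and these belong to $Z$. The reverse inclusion always holds.

*Rescaled dual functions.* Put $\beta_k=1/\alpha_k$, $F(y,z)=g(y)+h(z)$ and
$$\Psi_k(w)=\big(\beta_kf+\tfrac12\|\cdot\|^2\big)^*(-L^*w)+(\beta_kF)^*(w)+\tfrac12\|x^*\|^2.$$
Since $f,F\ge0$, we have $\Psi_{k+1}\le\Psi_k$. Let $V_k(w)=\operatorname{prox}_{\beta_kf}(-L^*w)$. The first term of $\Psi_k$ has the $2$-Lipschitz gradient $-LV_k$. Evaluate the suprema defining the two conjugates at $x^*$ and $Lx^*$, and use strong concavity in the first one. This gives
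$$\Psi_k(w)\ge\tfrac12\|V_k(w)-x^*\|^2. \tag{3.2}$$

The first term of $\Psi_k$ is finite and continuous, so Fenchel–Rockafellar duality yields
$$\inf\Psi_k=\tfrac12\|x^*\|^2-\min_x\big(\beta_k(f+g+h)(x)+\tfrac12\|x\|^2\big).$$
The minimizers on the right have norm at most $\|x^*\|$, and their values under $f+g+h$ tend to zero. Their weak cluster points lie in $Z$, so their norms tend to $\|x^*\|$. Hence $\inf\Psi_k\to0$.

By (1.4), $v_k=V_k(\beta_k\zeta_k)$, and $\beta_k\zeta_{k+1}=\beta_k\zeta_k+\theta\sigma_k$ results from a proximal gradient step of length $\theta$ for $\Psi_k$ at $\beta_k\zeta_k$. Put $\psi_k=\Psi_k(\beta_k\zeta_{k+1})\in[0,\infty[$. The descent lemma and the subgradient inequalities give, for every $w$,
$$2\theta(\psi_k-\Psi_k(w))\le\|\beta_k\zeta_k-w\|^2-\|\beta_k\zeta_{k+1}-w\|^2+(2\theta-1)\theta^2\|\sigma_k\|^2. \tag{3.3}$$

*The Lyapunov inequality.* Take $w=\beta_{k-1}\zeta_k$, for which $\Psi_k(w)\le\psi_{k-1}$. With $\mu_k=\beta_k(\beta_k-\beta_{k-1})$, expanding the squares gives
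$$\|\beta_k\zeta_k-w\|^2-\|\beta_k\zeta_{k+1}-w\|^2=\mu_k\big(\|\zeta_k\|^2-\|\zeta_{k+1}\|^2\big)-\beta_k\beta_{k-1}\|\zeta_{k+1}-\zeta_k\|^2.$$
Since $\beta_{k-1}/\beta_k\to1$, for all large $k$ we obtain
$$2\theta(\psi_k-\psi_{k-1})+\mu_k\big(\|\zeta_{k+1}\|^2-\|\zeta_k\|^2\big)\le-(1-\theta)\theta^2\|\sigma_k\|^2. \tag{3.4}$$
Unlike (2.6), this inequality has no error term of order $\alpha_k^2$. Note that
$$\mu_k=\alpha_0^{-2}(k+1)^{2p-1}\,\frac{1-(1-\delta)^p}{\delta},\qquad\delta=\frac1{k+1}.$$
Thus $\mu_k\sim p\beta_k^2/k$. For $p\le1/2$ the sequence $(\mu_k)$ is nonincreasing, because $\delta\mapsto1-(1-\delta)^p$ is convex and vanishes at $0$.

*Proof of (i).* By (3.4), the nonnegative sequence
$$\mathcal E_k=2\theta\psi_k+\mu_k\|\zeta_{k+1}\|^2$$
is eventually nonincreasing, and $\sum\|\sigma_k\|^2<\infty$. In particular $\beta_k(\|\zeta_k\|+\|\zeta_{k+1}\|)\le K\sqrt k$. By the Cauchy–Schwarz inequality,
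$$r_n:=n^{-1/2}\sum_{n/2\le k\le n}\|\sigma_k\|\longrightarrow0.$$

Given $\varepsilon>0$, choose $w$ with $\Psi_k(w)\le\varepsilon$ for all large $k$. For such $k$, relations (3.3) and (3.4) imply
$$\psi_k\le\varepsilon+K\sqrt k\,\|\sigma_k\|,\qquad\psi_k-\psi_{k-1}\le Kk^{-1/2}\|\sigma_k\|.$$
The first inequality gives some $k\in[n/2,n]$ with $\psi_k\le\varepsilon+Kr_n$. Summing the second from that index to $n$ gives $\psi_n\le\varepsilon+Kr_n$. Hence $\psi_n\to0$, and $V_k(\beta_k\zeta_{k+1})\to x^*$ by (3.2). Finally,
$$\|v_k-V_k(\beta_k\zeta_{k+1})\|\le\sqrt2\,\theta\|\sigma_k\|\to0,\qquad u_k=Lv_k-\sigma_k,$$
which proves (i).

*Proof of (ii).* We first show that $\|\zeta_k\|$ converges and that $\alpha_k\psi_k\to0$. If $p=1/2$, this holds because $\mathcal E_k$ converges, $\psi_k\to0$ and $\mu_k\to1/(2\alpha_0^2)>0$.

If $1/2<p\le1$, estimate (2.1) gives $\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2+K\alpha_k^2$. The numbers $b_k=\big|\|\zeta_{k+1}\|^2-\|\zeta_k\|^2\big|$ are therefore summable. Summing (3.4) gives
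$$\alpha_n\psi_n\le K\alpha_n+K\sum_{1\le k\le n}n^{-p}k^{2p-1}b_k.$$
This tends to $0$ by dominated convergence, since $0<2p-1\le p$.

Next, for $x\in\operatorname{dom}f$ and $u\in\operatorname{dom}F$, the definition of $\psi_k$ gives
$$\alpha_k\psi_k\ge\langle\zeta_{k+1},u-Lx\rangle-f(x)-F(u)-\tfrac12\alpha_k\|x\|^2.$$
Every weak cluster point $\zeta$ of $(\zeta_k)$ thus satisfies $f^*(-L^*\zeta)+F^*(\zeta)\le0$. Equality must then hold in both Fenchel–Young inequalities
$$f^*(-L^*\zeta)\ge-\langle\zeta,Lx^*\rangle,\qquad F^*(\zeta)\ge\langle\zeta,Lx^*\rangle.$$
So $-L^*\zeta\in Ax^*$ and $\zeta\in D(Lx^*)$, whence $\zeta\in Z^*$. The point $\zeta^*$ used in the normalization was arbitrary, so Fact 3 proves (ii).

*Proof of (iii).* As $(v_k)$ is bounded, (2.5) gives
$$\|\sigma_n\|^2\le\min_{n/2\le k\le n}\|\sigma_k\|^2+K/n\le K/n.$$
Moreover, $a_k+L^*\zeta_{k+1}=\alpha_k(\theta L^*\sigma_k-v_k)=O(k^{-1/2})$.

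*Sharpness.* Example 4.1 covers (i) for $p>1/2$ and (ii) for $p<1/2$. For $p>1$, use the scalar example in the proof of Theorem 2.3. ∎

By duality, Passty's method for two convex functions converges with a stepsize that is not square summable.

**Corollary 3.2.** *Let $\varphi_1,\varphi_2$ be proper, closed and convex, and suppose that $\partial\varphi_1+\partial\varphi_2$ has a zero. Let $\lambda_k=\lambda_0/\sqrt{k+1}$ with $\lambda_0>0$, and*
$$\xi_{k+1}=\operatorname{prox}_{\lambda_k\varphi_2}\big(\operatorname{prox}_{\lambda_k\varphi_1}\xi_k\big).$$
*Then $(\xi_k)$ converges weakly to a minimizer of $\varphi_1+\varphi_2$, and the multipliers $(\partial\varphi_1)_{\lambda_k}(\xi_k)$ converge in norm.*

*Proof.* Use (1.7) with $P=\partial\varphi_1$, $Q=\partial\varphi_2$, $\theta=1/2$ and $\alpha_k=2\lambda_k$. This corresponds to $f=2\varphi_1^*(-\,\cdot)$ and $g=h=\varphi_2^*$, and the multiplier equals $-v_k$. Apply Theorem 3.1. ∎

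## 4. Counterexamples

We use the reduction (1.7). Unless stated otherwise, $Q=\partial\iota_\Sigma$ for a bounded closed convex set $\Sigma$ containing $0$. Then $J^Q_\lambda=\Pi_\Sigma$, and $B=C$ is the subdifferential of the support function of $\Sigma$. This operator has full domain, so (1.6) holds.

**Example 4.1** (two subspaces). Let $H$ be the Hilbert sum of copies of $\mathbb R^2$ indexed by $j\ge1$. In the $j$th plane put $e_j=(\sqrt{1-4^{-j}},2^{-j})$. Let $U$ be the closed span of the $e_j$, and let $W$ be the subspace on which all first coordinates vanish. Take $f=\iota_U$, and let $\Sigma$ be the unit ball of $W$, so that $g=h=\|\Pi_W\cdot\|$. Then $Z=U\cap W^\perp=\{0\}$.

For $\xi_0\in\Sigma$, write $(0,t_{j,k})$ for the components of $\xi_k$. We have $v_k=-2\alpha_k^{-1}\Pi_U\xi_k$, $y_k=\Pi_{W^\perp}v_k$ and
$$t_{j,k+1}=(1-2\theta4^{-j})t_{j,k}.$$
Also $(1-2\theta4^{-j})^k\ge1/16$ for $k\le4^j$. Hence
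$$\|v_k\|\ge\|y_k\|\ge\frac{|t_{j,0}|}{16\cdot2^j\alpha_{4^{j-1}}}\qquad(4^{j-1}\le k<4^j).$$
If $\sum\alpha_k^2<\infty$, Cauchy condensation shows that $(2^j\alpha_{4^{j-1}})_j\in\ell^2$. We can therefore choose $(t_{j,0})_j$ in the unit ball of $\ell^2$ so that the right-hand side tends to infinity. This proves Theorem 2.2(ii).

For the dual sequence, keep $f$, put $b=\sum_je_j/j$, and take instead $g=h=\iota_{b+W^\perp}$ and $\xi_0=0$. Now $b\in Z$ and
$$t_{j,k+1}=(1-2\theta4^{-j})t_{j,k}-\theta\alpha_k2^{-j}/j.$$
It follows that $\|\xi_{4^j}\|\ge\theta\,2^j\alpha_{4^j}/(16j)$. This is unbounded under (1.5) with $p<1/2$.

**Example 4.2** (transport with absorption). Let $H=L^2(\mathbb R)$, and let $P\omega=-\omega'$ with domain $H^1(\mathbb R)$. This operator is skew-adjoint, hence maximal monotone. Let $W=L^2(0,\infty)\subset H$, and let $\Sigma$ be its unit ball. Then $0\in Z$.

Put $J_k=J^P_{\alpha_k/2}$ and $T_k=(1-2\theta)I+2\theta J_k$. Explicitly,
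$$(J_k\xi)(x)=\frac2{\alpha_k}\int_0^\infty e^{-2s/\alpha_k}\xi(x+s)\,ds.$$
Both operators are Fourier multipliers with continuous symbols equal to $1$ at the origin. Their squared moduli are
$$|\hat J_k(\tau)|^2=\frac1{1+\alpha_k^2\tau^2/4},\qquad|\hat T_k(\tau)|^2=1-\frac{\theta(1-\theta)\alpha_k^2\tau^2}{1+\alpha_k^2\tau^2/4}. \tag{4.1}$$
In particular $\|T_k\|\le1$. The integral formula gives $\Pi_WT_k\Pi_W=\Pi_WT_k$. For $\xi_0\in\Sigma$ and $l\le n$, we therefore have $\xi_n=\Pi_WT_{n-1}\cdots T_l\xi_l$.

Define $\kappa_{l,n}\in W$ by
$$\langle\kappa_{l,n},\xi\rangle=(J_nT_{n-1}\cdots T_l\xi)(0).$$
On the negative half-line, $\xi_n$ and $\xi_{n+1}$ vanish, and so
$$v_n(x)=y_n(x)=\frac2{\alpha_n}\langle\kappa_{l,n},\xi_l\rangle e^{2x/\alpha_n}\qquad(x<0). \tag{4.2}$$
The norm of this function in $L^2(-\infty,0)$ is $\alpha_n^{-1/2}|\langle\kappa_{l,n},\xi_l\rangle|$.

Let $S_n=\sum_{k\le n}\alpha_k^2$. Since $|\hat\kappa_{l,n}|=|\hat J_n|\prod_{l\le k<n}|\hat T_k|$, formula (4.1) gives $|\hat\kappa_{l,n}(\tau)|^2\ge3/4$ for $|\tau|\le S_n^{-1/2}$. By Plancherel's theorem,
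$$\alpha_n^{-1}\|\kappa_{l,n}\|^2\ge\frac3{4\pi}(\alpha_n^2S_n)^{-1/2}. \tag{4.3}$$
The right-hand side tends to infinity under (1.5) with $p>1/4$. If $\theta=1$, the left-hand side equals $\alpha_n^{-2}$, which tends to infinity for any admissible stepsizes. In both cases the uniform boundedness principle provides $\xi_0\in\Sigma$ for which $(v_n)$ and $(y_n)=(z_n)$ are unbounded.

The two remaining examples need a forcing term that changes with $k$. The next lemma builds one into a fixed operator by adding a coordinate that records the stepsize.

**Lemma 4.3.** *Let $P_0$ be a linear maximal monotone operator on a Hilbert space $H_0$. Put $J_k=J^{P_0}_{\alpha_k/2}$ and $T_k=(1-2\theta)I+2\theta J_k$. Let $\Sigma_0$ be a closed convex subset of the unit ball of $H_0$ containing $0$. Let $q:\mathbb R\to H_0$ be a $C^1$ function supported in $[0,1]$, with $q'$ absolutely continuous and $\int\|q''\|\le1/8$.*

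*There is a maximal monotone operator $P$ on $H=\mathbb R\times H_0$ such that, for $\Sigma=\{0\}\times\Sigma_0$, we have $Z\neq\emptyset$, and the iterates $\xi_k=(0,t_k)$ starting from $0$ satisfy*
$$\omega_k=\Big(s_k,\,J_k\big(t_k-\tfrac{\alpha_k}2q(s_k)\big)\Big),\qquad t_{k+1}=\Pi_{\Sigma_0}\big(T_kt_k-\theta\alpha_kJ_kq(s_k)\big), \tag{4.4}$$
*with $\alpha_k/2\le s_k\le\alpha_k$. Step $k$ depends on $q$ only through its restriction to $[\alpha_k/2,\infty[$. If $P_0=0$, then $N$ is maximal monotone.*

*Proof.* Put $R(s)=2\int_s^\infty\|q''\|$ and $S=\mathbb R\times\{\|t\|\le2\}$. Define
$$G(s,t)=\big(-1-R(s)-\langle q'(s),t\rangle,\ q(s)\big).$$
This is $(\partial_s\mathcal L,-\nabla_t\mathcal L)$ for $\mathcal L(s,t)=-s-\int_0^sR-\langle q(s),t\rangle$. On $S$, the function $\mathcal L$ is convex in $s$ and affine in $t$, so $G$ is monotone and continuous there. By Fact 2,
$$P(s,t)=G(s,t)+\partial\iota_S(s,t)+(0,P_0t)$$
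is maximal monotone. The point $x=(1+R(0),0)$ satisfies $0\in Ax\cap Bx$, so $Z\ne\emptyset$.

On $S$ we have $|\langle q'(s),t\rangle|\le R(s)\le1/4$. The first component of $G$ thus lies in $[-3/2,-1]$, and the first component of the resolvent equation gives the bounds on $s_k$. If $q(s_k)\ne0$, then $\alpha_k\le2$. As $\|q\|\le1/8$, it follows that $\|t_k-\frac{\alpha_k}2q(s_k)\|<2$ for every $k$. Since $\|J_k\|\le1$, the constraint $\|t\|\le2$ is inactive, and (4.4) follows.

The statement about dependence on $q$ follows from the formula for $G$ and the uniqueness of the resolvent. Finally, if $P_0=0$, then $\widetilde A\zeta=LP(\frac12L^*\zeta)$ has $0\in\Sigma\times\Sigma$ in the interior of its domain, and Fact 2 applies to $N$. ∎

To construct $q$, fix a smooth nonincreasing function $\chi$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$. For $m\le n$ put
$$b_{m,n}(s)=s\big(\chi(s/\alpha_m)-\chi(4s/\alpha_n)\big).$$
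This function is supported in $[\alpha_n/4,2\alpha_m]$, lies between $0$ and $s$ there, and equals $s$ on $[\alpha_n/2,\alpha_m]$. By scaling, $\int|b_{m,n}''|\le\Lambda$ for a constant $\Lambda$ depending only on $\chi$. Lemma 4.3 therefore applies to
$$q=\sum_{j\ge1}\varepsilon_jb_{m_j,n_j}\,e_j \tag{4.5}$$
whenever the $e_j$ are unit vectors, $\varepsilon_j>0$, $\sum\varepsilon_j\le1/(8\Lambda)$ and $\alpha_{m_j}\le1/2$.

**Example 4.4** (divergent dual means in the plane). Assume $\sum\alpha_k^2=\infty$, so that also $\sum\alpha_k=\infty$. Take $H_0=\mathbb R$, $P_0=0$, $\Sigma_0=[-1,1]$, $e_j=(-1)^j$ and $\varepsilon_j=2^{-j}/(8\Lambda)$. Starting with $\alpha_{m_1}\le1/2$, choose successively $m_j<l_j<n_j<m_{j+1}$ such that
$$\tfrac12\theta\varepsilon_j\sum_{k=m_j}^{l_j}\alpha_k^2\ge2,\qquad\sum_{k\le l_j}\alpha_k\le\tfrac14\sum_{k\le n_j}\alpha_k,\qquad8\alpha_{m_{j+1}}<\alpha_{n_j}.$$
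The terms of (4.5) then have disjoint supports. For $m_j\le k\le n_j$, relation (4.4) becomes
$$t_{k+1}=\Pi_{[-1,1]}(t_k-\theta\varepsilon_j\alpha_ks_ke_j),\qquad s_k\ge\alpha_k/2.$$
Hence $t_{k+1}=-e_j$ for $l_j\le k\le n_j$. The mean of the $t_{k+1}$ over $k\le n_j$, with weights $\alpha_k$, is thus at least $1/2$ for odd $j$ and at most $-1/2$ for even $j$.

This completes the proof of Theorem 2.3. At $\theta=1/2$ it also shows that Corollary 3.2 does not extend to general maximal monotone operators.

**Example 4.5** (the endpoint $p=1/4$). Let $\theta<1$ and $p=1/4$. Take $H_0,P_0,\Sigma_0$ to be the space, operator and set of Example 4.2. Since $\sum\alpha_k^2=\infty$, formula (4.1) and dominated convergence give
$$T_{n-1}\cdots T_l\,t\to0\quad(n\to\infty)\qquad\text{for all } l \text{ and } t\in H_0. \tag{4.6}$$

For fixed $l$ and $\delta>0$, formula (4.1) also bounds $\int_{|\tau|\ge\delta}|\hat\kappa_{l,n}|^2$ by $K\alpha_n^{-1}e^{-c\sqrt n}$ for some $c>0$. By (4.3), this is $o(\|\kappa_{l,n}\|^2)$. The Fourier transforms of the unit vectors $e_{l,n}=\kappa_{l,n}/\|\kappa_{l,n}\|$ therefore concentrate at the origin, and
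$$\langle e_{l,n},T_{l-1}\cdots T_{k+1}J_k\,e_{l,n}\rangle\to1\quad(n\to\infty)\qquad\text{for each }k<l. \tag{4.7}$$

In (4.5) take $n_j=2m_j$ and $\varepsilon_j=\varepsilon/\sqrt{m_j}$. The $j$th term can be nonzero at $s_k$ only if $\alpha_{2m_j}/4\le\alpha_k\le4\alpha_{m_j}$. These indices form an interval $[l_j,l_j'[$, whose endpoints are comparable to $m_j$ when $m_j$ is large. Put
$$d_k=\theta\varepsilon_j\alpha_kb_{m_j,2m_j}(s_k)\ge0\qquad(l_j\le k<l_j').$$
The sums of $\alpha_k^2$ over $[m_j,2m_j]$ and over $[l_j,l_j'[$ are both comparable to $\sqrt{m_j}$. We can thus fix $\varepsilon,\nu>0$ such that, for all large $m_j$ and all possible values of the $s_k$,
$$\nu\le\sum_{l_j\le k<l_j'}d_k\le\tfrac12.$$

We now choose $m_j$, $e_j$ and observation times $k_j$ by induction, with $k_0=0$. The iterates up to $t_{l_j}$ depend only on the first $j-1$ terms of (4.5). With those terms alone, $t_k\to0$ by (4.6). So we can take $m_j$ large enough that
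$$l_j>k_{j-1},\qquad\|t_{l_j}\|\le\nu/4,\qquad\varepsilon_j\le2^{-j}/(8\Lambda),\qquad\alpha_{m_j}\le1/2.$$
Then choose $k_j>l_j'$ so large that $e_j:=e_{l_j',k_j}$ makes the inner products in (4.7), with $l=l_j'$, at least $1/2$ for all $k\in[l_j,l_j'[$.

For $l_j\le k\le k_j$, the vectors projected in (4.4) have norm at most $\nu/4+1/2<1$, so $\Pi_{\Sigma_0}$ acts on them as $\Pi_W$. Consequently
$$t_{l_j'}=\Pi_W\Big(T_{l_j'-1}\cdots T_{l_j}t_{l_j}-\sum_{l_j\le k<l_j'}d_k\,T_{l_j'-1}\cdots T_{k+1}J_ke_j\Big).$$
Since $e_j\in W$, we obtain $\langle e_j,t_{l_j'}\rangle\le\nu/4-\nu/2=-\nu/4$.

There is no forcing for $l_j'\le k\le k_j$, so (4.2) applies to the $H_0$-components of $v_{k_j}$ and $y_{k_j}$. Their common restriction to the negative half-line is a multiple of $e^{2x/\alpha_{k_j}}$ with norm at least
$$\tfrac\nu4\,\alpha_{k_j}^{-1/2}\|\kappa_{l_j',k_j}\|.$$
By (4.3) this is bounded away from zero, because $\alpha_n^2S_n$ is bounded when $p=1/4$. The normalized exponentials tend weakly to zero, so these restrictions have no norm-convergent subsequence. This completes the proof of Theorem 2.5.

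## 5. Concluding remarks

The restrictions imposed at $\theta=1$ are needed. Take $H=\mathbb R$, $A=0$, $B=C=\partial\iota_{\{0\}}$ and $\xi_0=\eta_0=1$. Then $\xi_k=\eta_k=(-1)^k$ and $|v_k|=2/\alpha_k$. So the factor $1-\theta$ in (2.4) cannot be dropped, and Theorem 3.1 does not hold as stated for $\theta=1$.

The same example shows that Theorem 2.3(i) can fail without monotonicity of the steps. For $\alpha_k=(2+(-1)^k)/(k+1)$, which lies in $\ell^2\setminus\ell^1$, the dual means tend to $(-\frac12,-\frac12)\notin Z^*$.

Theorems 2.2 and 2.3 cover all nonincreasing null sequences, whereas the results on unaveraged iterates for $\theta<1$ concern the stepsizes (1.5). We have not characterized the general sequences for which those results hold. The examples giving the exponent $1/4$ are infinite-dimensional, and we do not know the corresponding threshold in a fixed finite dimension.
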